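# The Ridge Bias under All Gaussian Noise Covariances Characterizes Rectifiable Sets of Finite Measure in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy data are often cleaned by projecting them onto a ridge of their density. Known guarantees for this procedure assume that the noise-free points lie on a smooth manifold. We replace this assumption by a necessary and sufficient condition. Let $1\le m<d$, and let $\mu$ be a probability measure on $\mathbb R^d$ whose upper $m$-density is positive and finite almost everywhere. An example is normalized Hausdorff measure on any Borel set of positive finite $m$-measure. Let $e_Q(y,\sigma)$ be the distance from $y$ to the $m$-dimensional log-density ridge of $\mu*\mathcal N(0,\sigma^2Q^{-1})$, divided by $\sigma$ and truncated at one. The ridge is computed in coordinates that whiten the noise. We prove that $\mu$ is $m$-rectifiable if and only if, for every positive definite $Q$, the integral $\int_0^1e_Q(y,\sigma)^2\,d\sigma/\sigma$ is finite almost everywhere. No lower density, flatness or uniform eigenvalue gap is assumed. If the lower density is positive, a single $Q$ suffices, provided that it avoids a Lebesgue null set depending on $\mu$.

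**Keywords:** principal manifold; noise reduction; ridge; model bias; rectifiability; square function

## 1 Introduction

Many data sets consist of a low-dimensional signal and additive noise. Ozertem and Erdogmus [12] proposed to locate the signal by a *ridge* of the data density. Pulkkinen, Mäkelä and Karmitsa [14] supplied a generative model for this approach and a trust region Newton method for projecting onto the ridge. They proved that the ridge has no *model bias* for a flat rectangular patch. For arbitrary generating functions they considered a bias estimate difficult or even impossible, and relied on experiments.

The bias is now well understood for smooth manifolds of positive reach. Genovese et al. [4] bounded it by the noise variance $\sigma^2$ up to a logarithmic factor. Qiao and Yao [16] showed that, for closed $C^2$ manifolds, its leading term is $\sigma^2/2$ times the mean curvature vector. See also [8] for related estimators and [15] for the stability of ridge algorithms. Two basic questions remain. Does the ridge follow generating functions that are rough or intersect arbitrarily? Conversely, if the ridge follows the data, must generating functions exist at all?

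Geometric measure theory suggests the form of an answer. Following Jones [6], Tolsa [17] and Azzam and Tolsa [2] characterized rectifiability by the square summability of local plane-fitting errors. There are similar criteria based on densities [18] and on local centers of mass [5, 10, 19]. A ridge constrains much less than these quantities do. It tests only some components of the center of mass, along directions that depend nonlinearly on the data. It can also degenerate and fill an open set at every noise level (Example 2.1).

Our contribution has two parts. First, we bound the bias by plane-fitting errors. It follows that the relative bias is square summable over noise levels for every rectifiable distribution. Second, we prove the converse in every dimension and codimension, assuming positive finite upper density and summability for a dense set of noise covariances. Under positive lower density, one generic covariance suffices.

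The main new tool is a rigidity lemma. When the covariance varies, degeneracy of the ridge becomes a first-order differential equation whose characteristics are affine shears. Following a shear to infinity forces the relevant Hessian eigenvalue to vanish. We combine this with classical ideas: blow-ups in the sense of Preiss [13], a Campanato-type decay estimate, the low-density stopping rule of David and Léger [7], and the second-order distortion estimates of Reifenberg-type constructions [3, 11].

Section 2 states the model and the main results. Section 3 estimates the bias, Section 4 proves rigidity, and Section 5 constructs the generating functions. Section 6 discusses what remains open. Three technical proofs are given in Appendix A.

## 2 Generative Model and Ridge Bias

Throughout, $1\le m<d$, balls are open, planes are affine, and smooth means $C^\infty$. We write $\mathcal H^m$ for Hausdorff measure, $\omega_m$ for the measure of the unit $m$-ball, and $\mathcal P_d$ for the cone of symmetric positive definite $d\times d$ matrices.

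### 2.1 Generative Model

An observation is $X=Y+\varepsilon$, where $Y\sim\mu$ and $\varepsilon\sim\mathcal N(0,\sigma^2Q^{-1})$ are independent and $Q\in\mathcal P_d$.

A set is *$m$-rectifiable* if countably many Lipschitz images of $\mathbb R^m$ cover it up to an $\mathcal H^m$-null set. The measure $\mu$ is *$m$-rectifiable* if it is carried by such a set and $\mu\ll\mathcal H^m$. By the area formula, this means that $Y$ is drawn from countably many Lipschitz generating functions, with Jacobians of rank $m$ almost everywhere and absolutely continuous coordinates. The model of [14] is a special case. We impose only the following weaker condition.

**Assumption 2.1.** *For $\mu$-almost every $y$, we have $0<\limsup_{r\to0}r^{-m}\mu(B(y,r))<\infty$.*

This condition implies $\mu\ll\mathcal H^m$. It holds for normalized $\mathcal H^m$ on any Borel set of positive finite measure [9, Chapter 6]. Up to a null set, $\mathbb R^d$ splits into a rectifiable set and a Borel set $U$ that meets every rectifiable set in a $\mu$-null set. Thus $\mu$ is rectifiable exactly when $\mu(U)=0$.

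For a Radon measure $\nu$, put $\nu_{y,\sigma}(E)=\sigma^{-m}\nu(y+\sigma E)$. A weak limit of these measures along a sequence $\sigma\to0$ is a *blow-up* at $y$. If $M$ is a rectifiable Borel set and $\nu|_M\ll\mathcal H^m$, then for $\nu$-almost every $y\in M$ there are $\theta\in(0,\infty)$ and an $m$-dimensional subspace $T$ such that

$$\nu_{y,\sigma}\rightharpoonup\theta\,\mathcal H^m|_T\qquad(\sigma\to0).\tag{1}$$

This follows from [1, Theorem 2.83] and the Besicovitch density theorem.

### 2.2 Ridge Set of the Marginal Density

Let $\nu\ne0$ be a measure of polynomial growth. Up to a constant, the marginal density for noise precision $Q$ is

$$p(x,Q)=\int e^{-(z-x)^TQ(z-x)/2}\,d\nu(z).$$

Let $\mathbb E$ denote expectation under the normalized integrand, and put $b=\mathbb E[z-x]$ and $V=\operatorname{Cov}(z)$. These are real-analytic functions of $(x,Q)$, and

$$Q^{-1}\nabla\log p=b,\qquad Q^{-1}\nabla^2\log p=VQ-I.$$

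The matrix $VQ$ is self-adjoint for the inner product defined by $Q$. Denote its eigenvalues by $c_1\ge\dots\ge c_d\ge0$.

**Definition 2.1.** *A point $x$ belongs to the* weak ridge $W_\nu(Q)$ *if $b\in\operatorname{span}(v_1,\dots,v_m)$ for some $Q$-orthonormal basis with $VQv_i=c_iv_i$. It belongs to the* ridge $R_\nu(Q)$ *if, in addition, $c_m>c_{m+1}$ and $c_{m+1}<1$.*

For $Q=\sigma^{-2}I$ this is the log-density ridge of [14], except that we allow ties among the first $m$ eigenvalues, as in [16]. We use two elementary properties.

* *Equivariance.* Both sets transform naturally when an invertible affine map is applied to $\nu$ and to the noise.
* *Closedness.* The weak ridge condition is closed in $(b,V,Q)$, since eigenbases have convergent subsequences. It therefore passes to limits $x_j\to x$, $Q_j\to Q$ and $\nu_j\rightharpoonup\nu\neq0$ under a uniform polynomial growth bound.

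### 2.3 Main Results

Define the *relative bias* and the *total squared bias* by

$$e_Q(y,\sigma)=\min\Big\{1,\frac{\operatorname{dist}(y,R_\mu(\sigma^{-2}Q))}{\sigma}\Big\},\qquad J_Q(y)=\int_0^1e_Q(y,\sigma)^2\,\frac{d\sigma}\sigma .$$

The distance to the empty set is infinite. These functions are Borel in all variables, because $\{(x,Q):x\in R_\mu(Q)\}$ is a countable union of compact sets.

**Theorem 2.1.** *Under Assumption 2.1, the following are equivalent.*

*(a) The measure $\mu$ is $m$-rectifiable.*

*(b) For every $Q\in\mathcal P_d$, we have $J_Q<\infty$ $\mu$-almost everywhere.*

*(c) For every $Q$ in some dense subset of $\mathcal P_d$, we have $J_Q<\infty$ $\mu$-almost everywhere.*

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $\liminf_{r\to0}r^{-m}\mu(B(y,r))>0$ for $\mu$-almost every $y$. Then, for Lebesgue-almost every $Q$, we have $J_Q=\infty$ at $\mu$-almost every point of $U$. For any one such $Q$, the measure $\mu$ is $m$-rectifiable if and only if $J_Q<\infty$ $\mu$-almost everywhere.*

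The next example shows the main obstacle.

**Example 2.1.** Let $d=2$, $m=1$ and $Y=\xi(\cos\phi,\sin\phi)$, with $\xi$ standard normal and $\phi$ independent and uniform. The law of $Y$ is absolutely continuous and gives mass at most $Cr$ to every ball of radius $r$. Under isotropic noise, the marginal density is a nontrivial mixture of the functions $e^{-t|x|^2}$, $t>0$. Hence $\log p=f(|x|^2)$ with $f'<0<f''$. The gradient is radial and the Hessian is $2f'I+4f''xx^T$. Thus every $x\ne0$ is a ridge point at every noise level.

## 3 Ridges of Nearly Flat Measures

This section compares the bias with the error of fitting a plane, in both directions. Here $Q=I$, $e=e_I$, and $\mu$ may be any Radon measure of polynomial growth. Constants depend only on $d$ and on the parameter $K$ below.

### 3.1 Local Structure

For an $m$-plane $P$, let $P^\parallel$ and $P^\perp$ be the orthogonal projections onto its tangent and normal spaces. Let $h_P(x)$ be $x$ minus its nearest point in $P$. Put

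$$\beta(y,\sigma;P)^2=\sigma^{-m-2}\int|h_P(z)|^2e^{-|z-y|/\sigma}\,d\mu(z),$$

$$\bar e_{Q,\rho}(y,\sigma)^2=\sigma^{-m}\int_{B(y,\rho\sigma)}e_Q(x,\sigma)^2\,d\mu(x),\qquad \bar e=\bar e_{I,1}.$$

**Definition 3.1.** *The pair $(y,\sigma)$ is* $K$-regular *if $\nu=\mu_{y,\sigma}$ satisfies $\nu(B(0,r))\le Kr^m$ for all $r>0$, and $\int_{B(0,1)}\operatorname{dist}(z,L)^2d\nu\ge1/K$ for every $(m-1)$-plane $L$.*

In particular, $\nu(B(0,1))\ge1/K$. We state three lemmata at $(y,\sigma)=(0,1)$ and use them at other pairs by rescaling. The first two are proved in Appendix A.

**Lemma 3.1.** *There are $\delta,C>0$ with the following property. Suppose that $(0,1)$ is $K$-regular and $\beta=\beta(0,1;P)\le\delta$. Then $c_{m+1}<\min\{c_m,1\}$ on $B(0,5)$. Let $\Pi$ project onto the last $d-m$ eigenvectors of $V$, and put $F=-\Pi b$. On $B(0,5)$ the ridge is $\{F=0\}$, and*

$$\|\Pi-P^\perp\|_{C^2}+\|F-h_P\|_{C^2}\le C\beta.\tag{2}$$

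*Moreover, for $|x|<1$,*

$$|F(x)|\le Ce(x,1),\qquad e(x,1)\le|h_P(x)|+C\beta.\tag{3}$$

**Lemma 3.2.** *Let $(0,1)$ be $K$-regular. Let $P,P'$ be $m$-planes meeting $B(0,2)$, with $\int_{B(0,1)}(|h_P|^2+|h_{P'}|^2)\,d\mu\le\eta^2$. Then, for all $x,w\in\mathbb R^d$,*

$$|h_P(x)|\le|h_{P'}(x)|+C\eta(1+|x|),\qquad|P^\perp w|\le|P'^\perp w|+C\eta|w|.$$

The third lemma shows that a small bias improves flatness.

**Lemma 3.3.** *There are $\lambda\in(0,1/2)$ and $C$ such that, under the hypotheses of Lemma 3.1, some $m$-plane $P'$ satisfies*

$$\beta(0,\lambda;P')\le\tfrac12\beta(0,1;P)+C\bar e(0,1).$$

*Proof.* Put $L(x)=P^\perp(F(0)+DF(0)x)$. By (2), its linear part is within $C\beta$ of $P^\perp$. For small $\delta$, the set $P'=\{L=0\}$ is therefore an $m$-plane, and $|h_{P'}|\le2|L|$. By (2) and (3),

$$|L(x)|\le Ce(x,1)+C\beta|x|^2\quad(|x|<1),\qquad |L(x)|\le|h_P(x)|+C\beta|x|\quad(|x|\ge1).$$

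The growth bound gives $\int|x|^4e^{-|x|/\lambda}d\mu\le C\lambda^{m+4}$. Also $e^{-|x|/\lambda}\le e^{1-1/\lambda}e^{-|x|}$ for $|x|\ge1$. Hence

$$\beta(0,\lambda;P')^2\le C\lambda^{-m-2}\bar e(0,1)^2+C\big(\lambda^2+\lambda^{-m-2}e^{-1/\lambda}\big)\beta^2,$$

with $C$ independent of $\lambda$. Choose $\lambda$ so that the coefficient of $\beta^2$ is at most $1/4$. □

### 3.2 Bias for Arbitrary Generating Functions

The Jones numbers of $\mu$ are defined by $\beta_2(y,r)^2=\inf_Pr^{-m-2}\int_{B(y,r)}|h_P|^2d\mu$.

**Theorem 3.1.** *Suppose that $(y,\sigma)$ is $K$-regular for all $\sigma\le1$. Then, for $k\ge0$ and $2^{-k-1}\le\sigma\le2^{-k}$,*

$$e(y,\sigma)\le C\Big(2^{-k}+\sum_{i\ge0}2^{-|k-i|}\beta_2(y,2^{-i})\Big).\tag{4}$$

*Proof.* Put $B_i=B(y,2^{-i})$ and $a_i=\beta_2(y,2^{-i})$. Let $P_i$ be an optimal plane for $B_i$. It contains the barycenter of $\mu|_{B_i}$, so it meets $B_i$. Lemma 3.2, applied in $B_{i+1}$, gives

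$$\big||h_{P_i}(x)|-|h_{P_{i+1}}(x)|\big|\le Ca_i(2^{-i}+|x-y|).$$

Since $|h_{P_i}(y)|\le2^{-i}$, summation yields $|h_{P_k}(y)|\le C\sum_{i\ge k}2^{-i}a_i$. For $i\le k$ it also yields

$$\sigma^{-1-m/2}\|h_{P_k}\|_{L^2(\mu|_{B_i})}\le C2^{(k-i)(1+m/2)}(a_i+\dots+a_k).$$

Outside $B_{i+1}$, the weight in $\beta(y,\sigma;P_k)^2$ is at most $\exp(-2^{k-i-1})$. By the growth bound, the complement of $B_0$ contributes at most $C4^{-k}$ to this square. Summing over $B_k$ and the annuli $B_i\setminus B_{i+1}$, $i<k$, we get

$$\beta(y,\sigma;P_k)\le C\Big(2^{-k}+\sum_{i\le k}2^{i-k}a_i\Big).$$

If the left side is at most $\delta$, then (3) proves (4). Otherwise (4) follows from $e\le1$. □

*Proof of Theorem 2.1, (a) implies (b).* By equivariance we may take $Q=I$. By (1), almost every $y$ has a constant $K$ such that $(y,\sigma)$ is $K$-regular for all small $\sigma$. Thus Theorem 3.1 applies after a dilation. Tolsa [17, Theorem 1.1] proved that $\int_0^\infty\beta_2(y,r)^2dr/r<\infty$ almost everywhere for every finite $m$-rectifiable measure. Since $\beta_2(y,r)\le C\beta_2(y,r')$ for $r\le r'\le2r$, the dyadic Jones numbers are square summable. By Young's inequality, so is the right side of (4). □

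The Newton method of [14] also remains valid in this generality. The following consequence of (1), proved in Appendix A, says that it asymptotically removes exactly the normal part of the noise.

**Proposition 3.1.** *Let $\mu$ be an $m$-rectifiable probability measure, and let $y$ satisfy (1). Fix $z\in\mathbb R^d$ and $D>0$. Apply [14, Algorithm 1] to $\log p(\cdot,\sigma^{-2}I)$ from the point $y+\sigma z$, with maximal radius $D\sigma$ and exact subproblem solutions, stopping only at a zero projected gradient. For small $\sigma$, the iterates converge to a ridge point of the form $y+\sigma T^\parallel z+o(\sigma)$.*

## 4 Measures without Model Bias

We now show that the degeneracy of Example 2.1 cannot persist when the noise covariance varies.

### 4.1 Degenerate Ridges

**Lemma 4.1.** *Let $\nu\neq0$ be a measure of polynomial growth on $\mathbb R^n$ that vanishes on hyperplanes. On an open set $O\subset\mathbb R^n\times\mathcal P_n$, let $c$ be a continuous eigenvalue of $VQ$ with constant multiplicity. Suppose that at every point of $O$ it has an eigenvector $Q$-orthogonal to $b$. Then $c=1$ on $O$.*

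*Proof.* The eigenprojection $\Pi$ of $c$ is smooth. By continuity, it suffices to treat points near which $\Pi b$ vanishes identically and points at which $\Pi b\ne0$. Put $\gamma=1$ in the first case and $\gamma=0$ in the second. By equivariance, assume that the point is $(x,I)$.

Choose a unit eigenvector $v$ orthogonal to $b$. If $\gamma=1$, let $a$ be the solution of $(V-cI)a=b$ orthogonal to the eigenspace. If $\gamma=0$, let $a=\Pi b$. In both cases,

$$Vv=cv,\qquad v\cdot b=v\cdot a=0,\qquad(V-cI)a=\gamma b.\tag{5}$$

The affine function $\ell(z)=\gamma-a\cdot(z-x-b)$ is not identically zero and is constant in the direction $v$.

*Step 1: an integration by parts identity.* We claim that (5) implies

$$\mathbb E\big[\ell(z)\big(v\cdot(z-x)\,q(z)-\partial_vq(z)\big)\big]=0\tag{6}$$

for every polynomial $q$ of degree at most two.

Place the origin at the posterior mean, so that $x=-b$. For constant $q$, (6) follows from $a\cdot Vv=0$. Now let $q(z)=\alpha\cdot z-\frac12z\cdot Sz$ with $S$ symmetric. Multiplying the Gaussian weight by $e^{tq}$ changes the parameters to $Q(t)=I+tS$ and $x(t)=Q(t)^{-1}(x+t\alpha)$. At $t=0$,

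$$\dot b=\mathbb E[zq]-\alpha-Sb,\qquad\dot V=\mathbb E[(zz^T-V)q].$$

The vector $\xi(t)=Q(t)\Pi(t)v$ satisfies $V\xi=cQ^{-1}\xi$ and $\gamma\,\xi\cdot b=0$. Differentiation gives

$$(V-cI)\dot\xi+(\dot V+cS-\dot cI)v=0,\qquad\gamma(\dot\xi\cdot b+v\cdot\dot b)=0.$$

Take the inner product of the first equation with $a$ and subtract the second. By (5), we obtain $\gamma\,v\cdot\dot b=a\cdot(\dot V+cS)v$. Inserting $\dot b$ and $\dot V$ gives

$$\mathbb E[\ell\,(v\cdot z)\,q]=\gamma\,\alpha\cdot v+v\cdot S(\gamma b+ca)=\gamma\,\alpha\cdot v+v\cdot SVa=\mathbb E[\ell\,\partial_vq].$$

Since $v\cdot x=0$, this is (6).

*Step 2: invariance of moments.* The maps $\Psi_s(z)=z-s\ell(z)v$ form a group of affine maps preserving $\ell$. Let $\nu_s$ be the image of $\nu$ under $\Psi_s$. Let $u(s)$ be the vector of moments

$$u_q(s)=\int q(z)e^{-|z-x|^2/2}d\nu_s(z),$$

where $q$ runs through the monomials of degree at most two. Then $u'(s)=D_s(v,\ell)$, where

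$$D_s(v,\ell)_q=\int\ell(z)\big(v\cdot(z-x)\,q-\partial_vq\big)e^{-|z-x|^2/2}d\nu_s(z).$$

The map $D_s$ is bilinear and uniformly bounded for small $s$.

By equivariance, for small $s$ the measure $\nu_s$ satisfies the hypotheses near $(x,I)$, with the same $\gamma$. Denote its quantities at $(x,I)$ by $b_s,V_s,c_s,\Pi_s$. They are smooth functions of $u(s)$, because $\Pi_s$ is the spectral projection of an isolated eigenvalue cluster and $c_s=\operatorname{tr}(V_s\Pi_s)/\operatorname{tr}\Pi_s$.

If $\gamma=1$, put $v_s=\Pi_sv$ and $a_s=(V_s-c_sI+\Pi_s)^{-1}b_s$. If $\gamma=0$, put $a_s=\Pi_sb_s$, and let $v_s$ be the component of $\Pi_sv$ orthogonal to $a_s$. These vectors satisfy (5), depend smoothly on $u(s)$, and equal $v,a$ at $s=0$. With the corresponding $\ell_s$, Step 1 gives $D_s(v_s,\ell_s)=0$. Therefore

$$|u'(s)|=|D_s(v,\ell)-D_s(v_s,\ell_s)|\le C|u(s)-u(0)|.$$

By Gronwall's inequality, $u$ is constant near zero. It is real-analytic on $\mathbb R$, so it is constant everywhere.

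*Step 3: long shears.* Put

$$t=v\cdot(z-x),\qquad w=e^{-(|z-x|^2-t^2)/2},\qquad g(t)=te^{-t^2/2},\qquad Z=p(x,I).$$

The map $\Psi_s$ preserves $w$ and replaces $t$ by $t-s\ell$. Since $\mathbb E[t^2]=c$, Step 2 shows that for every $s$,

$$\int g'(t-s\ell)\,w\,d\nu=(1-c)Z,\qquad\int|g(t-s\ell)|\,w\,d\nu\le\frac{(1+c)Z}2 .$$

Average the first identity over $s\in[0,s_1]$, and fix $N>0$. On $\{s_1|\ell|>N\}$, the average of $g'(t-s\ell)$ is $(g(t)-g(t-s_1\ell))/(s_1\ell)$. This set therefore contributes at most $(1+c)Z/N$ in absolute value.

On the complement, the integrand is bounded by the $\nu$-integrable function $w\sup_{|t'-t|\le N}|g'(t')|$. As $s_1\to\infty$, the complement decreases to the null set $\{\ell=0\}$. Hence $|1-c|\le(1+c)/N$. Letting $N\to\infty$ gives $c=1$. □

**Proposition 4.1.** *Let $n\ge2$, and let $\nu\ne0$ be a measure on $\mathbb R^n$ that vanishes on smooth hypersurfaces. Suppose that $\int(1+|z|)^{-s}d\nu<\infty$ for some $s\in(0,n)$. Let $\mathcal C$ be the set of $Q$ with the following property: at every $(x,tQ)$ with $x\in\operatorname{supp}\nu$ and $t>0$, the smallest eigenvalue $c_n$ has an eigenvector $Q$-orthogonal to $b$. Then $\mathcal C$ is Lebesgue null.*

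*Proof.* The zero set of a nonzero analytic function on a connected open subset of $\mathbb R^n$ is covered by countably many smooth hypersurfaces, so it is $\nu$-null. By Fubini's theorem, such zero sets in $\mathbb R^n\times\mathcal P_n$ are null for $\Lambda=\nu\otimes\mathrm{Leb}$.

The set $\mathcal C$ is a relatively closed cone. Suppose that it has positive measure. Choose $x_0\in\operatorname{supp}\nu$ and $Q_0\in\mathcal P_n$ in the support of $\mathrm{Leb}|_{\mathcal C}$. For $t\le1$ we have $p(x_0,tQ_0)\le Ct^{-s/2}$, while

$$-2t\frac d{dt}\log p(x_0,tQ_0)=\mathbb E\big[(z-x_0)^TtQ_0(z-x_0)\big]\ge nc_n .$$

Since $s<n$, it follows that $c_n<1$ at some point $(x_0,tQ_0)$. Thus $\operatorname{supp}\nu\times\mathcal C$ meets the open set $\{c_n<1\}$ in positive $\Lambda$-measure.

The number of distinct eigenvalues of $VQ$ is the rank of the analytic matrix $(\operatorname{tr}(VQ)^{i+j})_{0\le i,j<n}$. It is maximal outside a closed $\Lambda$-null set, and there the multiplicities are locally constant. We can therefore choose a connected open set $O\subset\{c_n<1\}$, with constant multiplicities, that meets $\operatorname{supp}\nu\times\mathcal C$ in positive measure.

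If $c_n$ is simple on $O$, the projection of $b$ onto its eigenspace is analytic and vanishes on a set of positive measure. It then vanishes throughout $O$. If $c_n$ is multiple, it always has an eigenvector $Q$-orthogonal to $b$. In both cases Lemma 4.1 gives $c_n=1$, a contradiction. □

### 4.2 Rigidity

Call $\nu$ *unbiased for* $\mathcal Q\subset\mathcal P_d$ if $\operatorname{supp}\nu\subset W_\nu(tQ)$ for all $Q\in\mathcal Q$ and $t>0$.

**Theorem 4.1.** *Let $\nu\ne0$ satisfy $\nu(B(x,r))\le Kr^m$ for all $x\in\mathbb R^d$ and $r>0$, and let $\nu$ be unbiased for $\mathcal Q$.*

*(i) If $\mathcal Q$ is dense, then some smooth $m$-dimensional manifold has positive $\nu$-measure.*

*(ii) Suppose that $\mathcal Q$ has positive Lebesgue measure and that $\nu(B(x,r))\ge r^m/K$ for $x\in\operatorname{supp}\nu$ and $r>0$. Then finitely many successive blow-ups at support points produce a nonzero measure carried by an $m$-plane.*

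*Proof.* (i) By closedness, $\nu$ is unbiased for all of $\mathcal P_d$. Suppose that it vanishes on all smooth manifolds of dimension at most $m$. By exhaustion, $\nu=\sum_{k=m+1}^d\nu_k$, where $\nu_k$ is carried by countably many smooth $k$-manifolds and vanishes on manifolds of lower dimension.

Let $\pi:\mathbb R^d\to\mathbb R^{m+1}$ have independent standard normal entries, and fix $s\in(m,m+1)$. The expectation of $(1+|\pi z|)^{-s}$ is at most $C(1+|z|)^{-s}$, which is $\nu$-integrable. By Fubini's theorem, we can fix a surjective $\pi$ with two properties:

* $\int(1+|\pi z|)^{-s}d\nu<\infty$;
* for every $k$, the restriction of $\pi$ to each of the chosen $k$-manifolds has rank $m+1$ at $\nu_k$-almost every point.

Where this rank is attained, the preimage of a smooth hypersurface is a $(k-1)$-manifold. Hence the image $\nu'$ of $\nu$ under $\pi$ vanishes on smooth hypersurfaces.

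We show that $\nu'$ is unbiased. Given $Q'\in\mathcal P_{m+1}$, put $A=Q'^{1/2}\pi$. Choose a linear map $B:\mathbb R^d\to\mathbb R^{d-m-1}$ such that $A_\tau=(A,\tau B)$ is invertible for $\tau>0$. Fix $x\in\operatorname{supp}\nu$, and compute $b,V$ at $(x,A_\tau^TA_\tau)$. As $\tau\to0$,

$$A_\tau b\to(b',0),\qquad A_\tau VA_\tau^T\to\operatorname{diag}(V',0),$$

where $b',V'$ belong to $\nu'$ at $(\pi x,Q')$. This follows by dominated convergence with the majorant $Ce^{-|A(z-x)|^2/4}$.

By closedness, $(b',0)$ lies in the span of $m$ leading eigenvectors of $\operatorname{diag}(V',0)$. Since $V'$ is positive definite, these are leading eigenvectors of $V'$. Thus $\pi x\in W_{\nu'}(Q')$. The points $\pi x$ are dense in $\operatorname{supp}\nu'$, so $\nu'$ is unbiased for $\mathcal P_{m+1}$. This contradicts Proposition 4.1.

(ii) Let $L$ be the affine hull of $\operatorname{supp}\nu$. Its dimension $n$ is at least $m$ by the growth bound. Suppose that $n>m$. At points of $L$, the eigenvectors with positive eigenvalues span the direction space of $L$. They are the eigenvectors obtained by working in $L$ with the restricted form $Q|_L$. The forms $Q|_L$ with $Q\in\mathcal Q$ do not form a null set.

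Proposition 4.1, applied in $L$, now shows that some smooth hypersurface of $L$ has positive measure. Take a blow-up at a $\nu$-density point of this hypersurface. It is nonzero, satisfies the same hypotheses by closedness, and is carried by an $(n-1)$-plane. Repeat until $n=m$. □

## 5 Recovery of the Generating Functions

In this section $\mu$ satisfies Assumption 2.1. We use rigidity to find a nearly flat ball and then construct coordinates in it.

### 5.1 Blow-ups Are Unbiased

Let $\mathcal Q_y$ be the set of $Q$ such that $\int_0^1\bar e_{Q,\rho}(y,\sigma)^2d\sigma/\sigma<\infty$ for every integer $\rho\ge1$.

**Lemma 5.1.** *(i) For each $Q$, we have $Q\in\mathcal Q_y$ at almost every $y$ with $J_Q(y)<\infty$.*

*(ii) If $\sup_{r>0}r^{-m}\mu(B(y,r))<\infty$, then every nonzero blow-up of $\mu$ at $y$ is unbiased for $\mathcal Q_y$.*

*Proof.* (i) It suffices to treat a compact set $G$ on which $J_Q\le K$ and $\mu(B(y,r))\le Kr^m$ for all $r$. For $x\in\mathbb R^d$, let $x'$ be a nearest point of $G$, and put $D=|x-x'|$. Then $e_Q(x,\sigma)\le e_Q(x',\sigma)+D/\sigma$. The mass $\mu(G\cap B(x,\rho\sigma))$ is at most $K(2\rho\sigma)^m$, and it vanishes unless $\sigma>D/\rho$. By Fubini's theorem,

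$$\int_G\int_0^1\bar e_{Q,\rho}(y,\sigma)^2\frac{d\sigma}\sigma\,d\mu(y)\le K(2\rho)^m(2K+\rho^2)<\infty.$$

(ii) Let $\mu_{y,\sigma_j}\rightharpoonup\nu$. Fix $x\in\operatorname{supp}\nu$, $Q\in\mathcal Q_y$ and $\tau,\eta>0$. Choose $\rho$ with $\rho\tau>|x|+\eta$. By the definition of $\mathcal Q_y$, there are $\tau_j\in[\tau,(1+\eta)\tau]$ with $\bar e_{Q,\rho}(y,\tau_j\sigma_j)\to0$.

The masses $\mu_{y,\sigma_j}(B(x,\eta))$ are eventually bounded away from zero. Hence, for large $j$, the ridge of $\mu_{y,\sigma_j}$ for the precision $\tau_j^{-2}Q$ meets $B(x,2\eta)$. Let $\eta\to0$ along a diagonal sequence. Closedness gives $x\in W_\nu(\tau^{-2}Q)$. □

### 5.2 Coordinates from Mean-Shift Steps

The map $x\mapsto x-F(x)$, with $F$ as in Lemma 3.1, is one step of the subspace-constrained mean-shift method [12]. We compose such steps at increasing noise levels.

**Proposition 5.1.** *Let $G$ be a Borel set with the following properties.*

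*(G1) $\mu(B(y,r))\le Kr^m$ for all $y\in G$ and $r>0$.*

*(G2) $\int_0^r(e(y,\sigma)^2+\bar e(y,\sigma)^2)\,d\sigma/\sigma\to0$ as $r\to0$, uniformly on $G$.*

*(G3) For some $y_j\in G$ and $r_j\to0$, both $\mu_{y_j,r_j}$ and $(\mu|_G)_{y_j,r_j}$ converge weakly to $\theta\mathcal H^m|_T$, where $\theta>0$ and $T$ is an $m$-dimensional subspace.*

*Then a subset of $G$ of positive measure is bi-Lipschitz equivalent to a subset of $\mathbb R^m$.*

*Proof. Step 1: choice of scales.* Put $\eta=\theta\omega_m30^{-m}/4$. By (G1), the measure $\mu|_G$ gives mass at most $2^mKr^m$ to every ball of radius $r$. Within a ball of radius $\sigma$, it therefore gives mass at most $CKt\sigma^m$ to the $t\sigma$-neighbourhood of an $(m-1)$-plane. Consequently there is $K'=K'(K,\eta,d)$ such that $(y,\sigma)$ is $K'$-regular whenever $y\in G$ and $\mu(G\cap B(y,\sigma))\ge\eta\sigma^m$.

Take $\delta$ and $\lambda$ from Section 3 for $K'$, and put $\rho=\lambda/20$. Constants below may depend on these quantities, but not on the small number $\epsilon>0$, which is chosen last.

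For large $j$, rescale so that $(y_j,r_j)=(0,1)$. There are $\sigma_0\in[\lambda,1]$ and a Borel set $G'\subset G\cap B(0,\rho)$ with $\mu(G')\ge\theta\omega_m\rho^m/2$ such that, with $\sigma_k=\lambda^k\sigma_0$, every $y\in G'$ satisfies

$$\sum_{k\ge0}\big(e(y,\sigma_k)^2+\bar e(y,\sigma_k)^2\big)\le\epsilon^2,\qquad\beta(y,\sigma_0;T)\le\epsilon,$$

$$\mu(G\cap B(y,r))\ge\eta r^m\qquad(\rho\le r\le1).$$

For the first condition, integrate the sum against $d\sigma_0/\sigma_0$ and use (G2) and Markov's inequality. The second follows from (G1) and (G3). The third holds by (G3) at all points within $\rho/10$ of $T$, and the other points have vanishing mass as $j\to\infty$.

For $y\in G'$, let $r_y$ be the supremum of those $r\in(0,1]$ for which $\mu(G\cap B(y,r))<\eta r^m$. Put $r_y=0$ if there are none. Then

$$r_y\le\rho,\qquad\mu(G\cap B(y,r_y))\le\eta r_y^m.\tag{7}$$

The pair $(y,\sigma_k)$ is $K'$-regular whenever $\sigma_k>r_y$. For these $k$, Lemma 3.3 inductively provides planes $P_k=P_k(y)$, starting with $P_0=T$. The numbers $\beta_k=\beta(y,\sigma_k;P_k)$ satisfy

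$$\beta_{k}\le\tfrac12\beta_{k-1}+C\bar e(y,\sigma_{k-1}),$$

so they stay below $C\epsilon\le\delta$. Set $\beta_k=0$ for the remaining indices, and put $\alpha_k=\beta_k+\beta_{k+1}+e(y,\sigma_k)$. Then $\sum_k\alpha_k^2\le C\epsilon^2$.

*Step 2: the maps.* Let $F_k=-\Pi_kb$ be computed for the precision $\sigma_k^{-2}I$. This function does not depend on $y$. Fix an integer $N\ge0$, and let $n=n(y)$ be the largest $k\le N$ with $\sigma_k>r_y$. Define

$$x_{n+1}=y,\qquad x_k=x_{k+1}-F_k(x_{k+1})\quad(k=n,\dots,0),\qquad\Phi_N(y)=T^\parallel x_0 .$$

By downward induction,

$$|F_k(x_{k+1})|\le C\alpha_k\sigma_k,\qquad|h_{P_k}(x_k)|\le C\beta_k\sigma_k,\qquad|x_k-y|\le C\epsilon\sigma_k.\tag{8}$$

Indeed, the first bound for $k=n$ is (3). For $k<n$, it follows from the second bound at $k+1$, Lemma 3.2 at $(y,\sigma_{k+1})$, and (2). Both planes meet $B(y,2\sigma_{k+1})$ because $\epsilon$ is small. The second bound follows directly from (2), and the third follows by summing the first.

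*Step 3: distortion.* Let $y,y'\in G'$ and $D=|y-y'|$. We claim that

$$D/2\le|\Phi_N(y)-\Phi_N(y')|\le2D\qquad\text{if }5D\ge\max\{r_y,r_{y'},\sigma_N\}.\tag{9}$$

Let $l$ be the largest index with $\sigma_l>5D$. It exists because $5D<10\rho<\sigma_0$, and $l\le\min\{n(y),n(y')\}$. Let $x_k'$ be the iterates of $y'$, and put $w_k=x_k-x_k'$. By (8), $|w_{l+1}|=(1+O(\epsilon))D$, and $x_{k+1},x'_{k+1}\in B(y,\sigma_k)$ for $k\le l$.

Use the planes and the numbers $\alpha_k,\beta_k$ of $y$. Put $\gamma_l=\epsilon$ and $\gamma_k=\alpha_k$ for $k<l$. We prove by downward induction that

$$|P_k^\perp w_{k+1}|\le C\gamma_k|w_{k+1}|.\tag{10}$$

Write $x=x_{k+1}$, $x'=x'_{k+1}$ and $\Delta=F_k(x)-F_k(x')$, so that $w_k=w_{k+1}-\Delta$. By (2),

$$\Delta=P_k^\perp w_{k+1}+O(\beta_k|w_{k+1}|).\tag{11}$$

For $k=l$, applying (8) to both points gives $|\Delta|\le C\epsilon\sigma_l\le C\epsilon D$. This proves (10) at $l$.

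Assume (10) at $k$. Since $F_k=\Pi_kF_k$, we have $P_k^\parallel F_k=MF_k$, where $M=P_k^\parallel(\Pi_k-P_k^\perp)$. By (2), $\|M\|+\sigma_k\|DM\|\le C\beta_k$. Hence (8), (10) and (11) give

$$P_k^\parallel\Delta=M(x')\Delta+\big(M(x)-M(x')\big)F_k(x)=O(\gamma_k^2|w_{k+1}|).$$

Also $|P_k^\perp w_k|\le C\beta_k|w_{k+1}|$ by (11). Pythagoras' theorem now yields

$$|w_k|=\big(1+O(\gamma_k^2)\big)|w_{k+1}|.$$

If $k\ge1$, Lemma 3.2 then gives (10) at $k-1$, which completes the induction. Since $\sum\gamma_k^2\le C\epsilon^2$ and $|T^\perp w_0|\le C\epsilon|w_0|$, the claim (9) follows for small $\epsilon$.

*Step 4: the low-density points have small mass.* By the $5r$-covering theorem, there are disjoint balls $B(z_i,r_{z_i}/5)$, with $z_i\in G'$, such that the balls $B(z_i,r_{z_i})$ cover $\{y\in G':r_y>0\}$.

For any finite subfamily, take $N$ large. By (9), the discs in $T$ with centers $\Phi_N(z_i)$ and radii $r_{z_i}/10$ are disjoint. By (7) and (8), they lie in $B(0,3\rho)$. Thus $\sum_ir_{z_i}^m\le(30\rho)^m$, and (7) gives

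$$\mu\{y\in G':r_y>0\}\le\eta(30\rho)^m=\theta\omega_m\rho^m/4<\mu(G').$$

The Borel set $G_0=\{y\in G':r_y=0\}$ therefore has positive measure. The maps $\Phi_N$ are uniformly bounded, so they have a cluster point in the topology of pointwise convergence. By (9), this map is bi-Lipschitz on $G_0$. □

### 5.3 Proofs of the Main Theorems

For a set $G$ satisfying (G1), let $\mathcal T$ consist of the common weak limits of $\mu_{y_j,r_j}$ and $(\mu|_G)_{y_j,r_j}$, where $y_j\in G$ and $r_j\to0$. This class contains every blow-up of $\mu$ at a $\mu$-density point of $G$ belonging to $G$. Each $\nu\in\mathcal T$ satisfies $\nu(B(x,r))\le2^mKr^m$ for all $x$ and $r$.

Every point of $\operatorname{supp}\nu$ is a limit of rescaled points of $G$. A diagonal argument therefore shows that $\mathcal T$ is closed under blow-ups at support points. Together with (1), this proves the following statement.

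(∗) *If some member of $\mathcal T$ gives positive mass to a smooth $m$-manifold, then (G3) holds.*

*Proof of Theorem 2.1.* It remains to show that (c) implies (a). Choose a countable dense set $\mathcal Q$ of matrices as in (c). By equivariance, we may assume that $I\in\mathcal Q$. By Lemma 5.1(i), $\mathcal Q\subset\mathcal Q_y$ for almost every $y$.

Suppose that $\mu(U)>0$. Egorov's theorem provides $G\subset U$ of positive measure satisfying (G1) and (G2). Choose a density point $y\in G$ with $\mathcal Q\subset\mathcal Q_y$ and positive upper density. There is a nonzero blow-up $\nu\in\mathcal T$ at $y$. By Lemma 5.1(ii), it is unbiased for $\mathcal Q$. Theorem 4.1(i) and (∗) give (G3). Proposition 5.1 now produces a rectifiable subset of $U$ of positive measure, a contradiction. □

*Proof of Theorem 2.2.* Suppose that the first assertion fails. By Lemma 5.1(i) and Fubini's theorem, the set

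$$\{(y,Q):y\in U,\ J_Q(y)<\infty,\ Q\in\mathcal Q_y\}$$

has positive $\mu\otimes\mathrm{Leb}$ measure. Hence there are a matrix $Q_0$ and a subset of $U$ of positive measure on which $J_{Q_0}<\infty$, $Q_0\in\mathcal Q_y$, and $\mathcal Q_y$ has positive Lebesgue measure. We may assume that $Q_0=I$.

Pass to a subset $G$ of positive measure satisfying (G1), (G2) and $\mu(B(y,r))\ge r^m/K$ for $y\in G$ and $r\le1$. Let $\nu\in\mathcal T$ be a blow-up at a density point $y\in G$. It is nonzero and unbiased for $\mathcal Q_y$. Its support points are limits of rescaled points of $G$, so it satisfies the lower bound in Theorem 4.1(ii). That theorem and (∗) give (G3), and Proposition 5.1 again yields a contradiction.

The second assertion follows from the first and Theorem 2.1. □

## 6 Conclusions and Discussion

Among distributions with positive finite upper $m$-density, those generated by countably many Lipschitz functions are exactly those whose relative ridge bias is square summable for every noise covariance. Thus a generative model of the kind introduced in [14] is necessary as well as sufficient for this accuracy of the ridge. Smoothness, positive reach and separation of the generating functions play no role. The proof also obtains coordinates on a piece of the data, as a limit of composed mean-shift steps.

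The results have three limitations. They concern the marginal density, so they give no finite-sample rates for kernel estimates. They measure the distance from the data to the ridge and do not exclude additional ridge components elsewhere. Finally, we have not proved the converse for one prescribed covariance, such as $Q=I$. Proposition 5.1 applies to any fixed covariance once a flat blow-up is available, but Example 2.1 shows that Theorem 4.1(i) fails for isotropic noise alone. We do not know whether its degeneracy can be repeated across scales to give an unrectifiable set of finite measure with $J_I<\infty$.

## A Proofs of Lemmata 3.1 and 3.2 and Proposition 3.1

*Proof of Lemma 3.1.* For $|x|<5$, regularity gives $1/C\le p(x,I)\le C$. The posterior density $k_x(z)=e^{-|z-x|^2/2}/p(x,I)$ therefore satisfies

$$(1+|z|)^2|D_x^jk_x(z)|\le Ce^{-|z|}\qquad(j\le2).$$

Thus $\bar z=x+b$ and $V$ are bounded in $C^2$. By the Cauchy–Schwarz inequality, the functions

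$$h_P(\bar z)=\int h_P\,k_x\,d\mu,\qquad P^\perp V=\int h_P(z)(z-\bar z)^Tk_x\,d\mu$$

have $C^2$ norm at most $C\beta$. Hence $V=V_0+O(\beta)$ in $C^2$, where $V_0=P^\parallel VP^\parallel$.

The sum $c_m+\dots+c_d$ is the posterior mean squared distance to an $(m-1)$-plane. Since $k_x\ge1/C$ on $B(0,1)$, regularity gives $c_m\ge4\kappa$ for a constant $\kappa\in(0,1)$. For small $\delta$ we then have $c_{m+1}\le\kappa$. Moreover, $V_0$ has $m$ eigenvalues of size at least $3\kappa$, and its kernel is the normal space of $P$.

Integrating the resolvents of $V$ and $V_0$ over the circle $|\zeta|=2\kappa$ gives $\Pi=P^\perp+O(\beta)$ in $C^2$. Consequently, also in $C^2$,

$$F=P^\perp(x-\bar z)+O(\beta)=h_P(x)-h_P(\bar z)+O(\beta)=h_P(x)+O(\beta).$$

This proves (2) and identifies the ridge with $\{F=0\}$.

For small $\delta$, the plane $P$ meets $B(0,2)$, because $\mu(B(0,1))\ge1/K$. Thus $F$ is bounded and $2$-Lipschitz on $B(0,5)$, which gives the first inequality in (3).

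For the second, put $x'=x-h_P(x)\in B(0,3)$. The map $w\mapsto w-P^\perp F(x'+w)$ sends a closed ball of radius $C\beta$ in the normal space into itself. By Brouwer's theorem, $P^\perp F=0$ at some point $x'+w$ with $|w|\le C\beta$. There $F=(\Pi-P^\perp)F$, so $F=0$. □

*Proof of Lemma 3.2.* If $\eta\ge K^{-1/2}/2$, the first inequality follows from $|h_P(x)|\le2+|x|$. Otherwise, let $\nu'$ be the image of $\mu|_{B(0,1)}$ under the projection onto $P'$. It is carried by $B(0,3)$, has mass at least $1/K$, and satisfies

$$\|h_P\|_{L^2(\nu')}\le2\eta,\qquad\|\operatorname{dist}(\cdot,L)\|_{L^2(\nu')}\ge K^{-1/2}/2$$

for every $(m-1)$-plane $L$.

On $P'$, each coordinate of $h_P$ is affine. If it is not constant, its absolute value equals its slope times the distance to an $(m-1)$-plane. All slopes are therefore at most $C\eta$. Also $|h_P|\le C\eta$ at some point of $P'\cap B(0,3)$. Hence $|h_P(x')|\le C\eta(1+|x'|)$ on $P'$.

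Taking $x'=x-h_{P'}(x)$ proves the first inequality. For the second, put $x=tw$, divide by $t$, and let $t\to\infty$. □

*Proof of Proposition 3.1.* Work in the coordinates $(x-y)/\sigma$. By (1), the log-density converges, up to a constant, to $-|T^\perp x|^2/2$ locally in $C^3$. Fix the ball of radius $3|z|+D+2$ about the origin. On this ball, as $\sigma\to0$:

* the projected gradient is $g=-T^\perp x+o(1)$ in $C^1$;
* the Hessian $H$ is $-I+o(1)$ on the range of $\Pi$;
* the third derivatives are $o(1)$.

A trust region step $s$ lies in the range of $\Pi$ and solves $(\kappa I-H)s=g$. Here $\kappa\ge0$, and $\kappa=0$ for interior steps. The predicted increase is $\kappa|s|^2-\frac12s\cdot Hs\ge|s|^2/3$, while the model error is $o(1)|s|^2$. So every step is accepted, and the radius never decreases.

We have $g(x)=(1+\kappa)s+o(1)|s|$ and $g(x+s)=\kappa s+o(1)|s|$. Therefore

$$|g(x+s)|\le|g(x)|-|s|/2.$$

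The total length of the steps is at most $2|g(z)|\le2|z|+1$. Hence the iterates remain in the ball and converge. The steps are eventually interior, so $g$ vanishes at the limit $x^*$. Thus $x^*$ is a ridge point and $T^\perp x^*=o(1)$. Finally, $|T^\parallel s|=o(1)|s|$ at every step, so $T^\parallel x^*=T^\parallel z+o(1)$. □
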